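# Discrete $k$-Median and $k$-Means in a Stream: A Sharp Threshold and Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the space needed to cluster a stream of $n$ points in $\mathbb R^d$ when the $k$ centers must be points of the stream. Har-Peled and Mazumdar asked whether this discrete problem has an efficient streaming $(1+\varepsilon)$-approximation. It does not. There is a threshold $\rho$, equal to $2$ for $k$-means and to the star Steiner ratio of $\mathbb R^d$ for $k$-median. Above $\rho$, space polylogarithmic in $n$ suffices. For every ratio $1+\varepsilon$ bounded away from $\rho$ and below it, the space complexity is
$$\Theta\Big(\min\big\{n,\;k\,(n/\varepsilon k)^{d/(d+z)}\big\}\cdot d\log n\Big)$$
bits, apart from the space for one ordinary coreset. Here $z=1$ for $k$-median and $z=2$ for $k$-means.

In fixed dimension we also give bounds for streams with deletions that are tight up to logarithmic factors. Deletions raise the exponent of $1/\varepsilon$ for $k$-means, but not for $k$-median. Finally, if the points arrive in random order, then in fixed dimension the answer to the question is positive.

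## 1 Introduction

In $k$-median clustering one chooses $k$ centers so as to minimize the total distance from the input points to their nearest centers. In $k$-means the distances are squared. In the *continuous* version a center may lie anywhere in $\mathbb R^d$. In the *discrete* version, also called $k$-medoids, it must be an input point. This is the version needed when a cluster is to be represented by an actual record.

Har-Peled and Mazumdar [HM04] showed that a small weighted set, a *coreset*, can approximate the cost of every choice of centers. Offline, they obtained the same running time for continuous and discrete $k$-median. In a stream they solved only the continuous problem, and they posed the discrete one as their fourth open problem. A coreset tells us where good centers would be, but not whether the stream contained a point there. Their fifth problem concerns deletions.

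Let $z=1$ for $k$-median and $z=2$ for $k$-means, and put
$$S=\min\Big\{n,\ k\Big(\frac n{\varepsilon k}\Big)^{\frac d{d+z}}\Big\},\qquad S'=\min\Big\{n,\ k\Big(\frac n{\varepsilon k}\Big)^{\frac d{d+2}}\varepsilon^{-\frac1{d+2}}\Big\},\qquad T=k\Big(\frac{d\log n}{\varepsilon}\Big)^{O(1)}.$$

| Stream | Ratio | Dimension | Space in bits | Theorems |
|---|---|---|---|---|
| Insertions | $\rho+\varepsilon$ | any | $T$ (from known coresets) | 3.4 |
| Insertions | $1+\varepsilon<\rho$ | any | $\Theta(Sd\log n)$ | 3.4, 4.2 |
| With deletions | $\rho+\varepsilon$ | fixed | $T$ | 5.5 |
| With deletions, $k$-median | $1+\varepsilon<\rho$ | fixed | $\widetilde\Theta(S)$ | 4.2, 5.5 |
| With deletions, $k$-means | $1+\varepsilon<2$ | fixed | $\widetilde\Theta(S')$ | 4.3, 5.5 |
| Random order | $1+\varepsilon$ | fixed | $T$ | 6.2 |

*Table 1: Results for the discrete problems, for $d\ge2$. The upper bounds carry an additive term $T$, which is negligible once $n/k$ exceeds a fixed polynomial in $d$, $1/\varepsilon$ and $\log n$. The lower bounds assume a constant gap between $1+\varepsilon$ and $\rho$. The tilde hides powers of $\log n$.*

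**Continuous clustering.** The streaming coresets of [HM04] have been extended to high dimensions [FL11, BFL16] and to deletions [FS05, BFL+17, HSYZ18]. Recent work removes the space overhead of streaming over the offline coreset size [CWZ23, WWXZ26].

**Discrete clustering.** The discrete algorithm of [HM04] looks at the input again after the coreset is known. The MapReduce algorithm of Mazzetto et al. [MPP19] also uses several rounds. For arbitrary metrics, Braverman et al. [BLLR21] showed that polylogarithmic space does not permit a bicriteria solution with ratio below $2$. We know of no earlier one-pass approximation scheme with sublinear space for the discrete problems in $\mathbb R^d$, and of no lower bound polynomial in $n$ in fixed dimension.

**Stars.** The largest ratio between the discrete and the continuous $1$-median cost in $\mathbb R^d$ is the *star Steiner ratio* $\rho_d$. Fekete and Meijer [FM00] proved that $4/\pi\le\rho_d\le\sqrt2$ for $d\ge2$. Dumitrescu et al. [DTX08] showed that $\rho_2<1.3631$ and that $\rho_d\to\sqrt2$. Our proofs do not need its exact value.

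**Our Results.** Table 1 lists the bounds. For insertions they are tight up to a constant factor in $n$, $k$, $\varepsilon$ and $d$ simultaneously. For example, a $1.37$-approximate discrete $1$-median in the plane can be found in polylogarithmic space, while a $1.27$-approximation takes $\Theta(n^{2/3}\log n)$ bits. When $d\ge\log n$, beating the threshold takes as much space as storing the input, up to a constant factor. The lower bounds also apply, without the factor $d\log n$, to algorithms that only estimate the optimal cost.

For insertions, we keep the stream points that are nearest neighbors of nearby grid points. This device comes from $\varepsilon$-kernels [Cha06, YAPV08], and we combine it with radius doubling [CCFM04]. For $k$-means, a grid of relative width $\sqrt\varepsilon$ turns out to suffice.

Nearest neighbors do not survive deletions. We therefore store moments of random samples, and use them to certify that a point belongs to the stream. The polynomial method for such streams is due to Andoni and Nguyen [AN12]. Chan extended it to recover witnesses [Cha16], and introduced Chebyshev polynomials for related problems [Cha18]. The *bit length* of the moments accounts for the difference between $S$ and $S'$, and our lower bound shows that this loss is unavoidable.

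Section 2 gives the definitions. Section 3 presents the algorithm for insertions, and Section 4 proves the lower bounds. Sections 5 and 6 treat deletions and random order. Section 7 lists open problems.

## 2 Preliminaries

Throughout, $2\le d\le n$, $1\le k\le n$ and $1/n\le\varepsilon\le1$. At $\varepsilon=1/n$ we already have $S=S'=n$. When $d$ is said to be fixed, hidden constants and exponents may depend on it.

**Definition 2.1 (Clustering).** Let $\mathbf d(p,C)=\min_{c\in C}\|p-c\|$ and $\mathrm{cost}(P,C)=\sum_{p\in P}\mathbf d(p,C)^z$. The sum is weighted if $P$ is. Let $\mathrm{opt}(P,k)$ be the least cost of at most $k$ centers in $\mathbb R^d$. Let $\mathrm{opt}^D(P,k)$, or simply $\mathrm{opt}^D$, be the least cost of at most $k$ centers in $P$.

**Definition 2.2 (Streams).** A stream consists of at most $n$ updates to a subset of $\{1,\dots,\Delta\}^d$, and is read once. Here $n$ is known, and $\Delta$ is a fixed power of $n$, at least $n^{17}$. The final set is $P$. With probability at least $2/3$, an *$\alpha$-approximation* outputs at most $k$ points of $P$ of cost at most $\alpha\,\mathrm{opt}^D$, and an *$\alpha$-estimation* outputs a number in $[\mathrm{opt}^D,\alpha\,\mathrm{opt}^D]$.

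The algorithms may assume that $|P|>k$, since otherwise $P$ can be stored, or recovered by the sparse recovery of Section 5.1. Thus both optima are at least $1/2$.

**Definition 2.3 (Threshold).** Let $\rho$ be the supremum of $\mathrm{opt}^D(G,1)/\mathrm{opt}(G,1)$ over finite, positively weighted sets $G\subset\mathbb R^d$ with at least two points.

By continuity, unweighted sets or multisets give the same supremum. So $\rho=\rho_d$ for $z=1$. For $z=2$, if $a$ is the centroid of $G$, then
$$\mathrm{cost}(G,q)=\mathrm{cost}(G,a)+|G|\,\|q-a\|^2. \tag{1}$$
Averaging over $q\in G$ gives $\rho\le2$, and a pair of points shows that $\rho=2$.

A *$(k,\varepsilon)$-coreset* of $P$ is a weighted set whose cost is within a factor $1\pm\varepsilon$ of that of $P$, for every set of at most $k$ centers.

**Theorem 2.4 (known).** *A $(k,\varepsilon)$-coreset of a stream can be computed, with probability at least $0.9$, in $T$ bits. This holds even with deletions ([BFL+17] for $z=1$, [HSYZ18] for $z=2$). Without deletions, the coreset can be taken to be a positively weighted subset of $P$ (sensitivity sampling [FL11, BFL16] with the merging scheme of [HM04]).*

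Call $Q\subseteq P$ an *$\alpha$-candidate set* if it contains at most $k$ centers of cost at most $\alpha\,\mathrm{opt}^D$. Given a coreset and a membership test for $Q$, exhaustive search yields a $(1+O(\varepsilon))\alpha$-approximation and a corresponding estimate. We measure only space, so it suffices to construct candidate sets. Constants in front of $\varepsilon$ are removed by rescaling.

Fix an optimal discrete solution $c_1,\dots,c_k$ with clusters $P_1,\dots,P_k$. The *anchor* $a_i$ is $c_i$ if $z=1$, and is the centroid of $P_i$ if $z=2$.

**Lemma 2.5.** *Suppose that $nR^z\le4\,\mathrm{opt}^D$, and that $Q\subseteq P$ satisfies $\mathbf d(a_i,Q)^z\le(1+\eta)\mathbf d(a_i,P)^z+\eta R^z$ for all $i$. Then $Q$ is a $(1+5\eta)$-candidate set.*

*Proof.* Let $q_i\in Q$ be nearest to $a_i$. Then $\mathrm{cost}(P_i,q_i)\le(1+\eta)\mathrm{cost}(P_i,c_i)+\eta|P_i|R^z$. For $z=1$ this is the triangle inequality, since $\mathbf d(a_i,P)=0$. For $z=2$ it follows from (1) and $\mathbf d(a_i,P)\le\|a_i-c_i\|$. Now sum over $i$. ∎

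We also use Minkowski's inequality. For any clusters $P_i$ and centers $g_i,q_i$,
$$\Big(\sum_i\mathrm{cost}(P_i,q_i)\Big)^{1/z}\le\Big(\sum_i\mathrm{cost}(P_i,g_i)\Big)^{1/z}+\Big(\sum_i|P_i|\,\|g_i-q_i\|^z\Big)^{1/z}. \tag{2}$$

## 3 Candidate Sets under Insertions

### 3.1 The construction

For $R>0$, let $h=\varepsilon^{1/z}R$ and let $\Lambda_R$ be the grid $(h/\sqrt d)\,\mathbb Z^d$. Every point of $\mathbb R^d$ is within $h/2$ of $\Lambda_R$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence a ball of radius $r\ge h$ contains at most $(7r/h)^d$ grid points.

For a finite set $X$, each $b\in\Lambda_R$ with $\mathbf d(b,X)\le2R$ *selects* its nearest point in $X$, with ties broken lexicographically. Let $X^R$ be the set of selected points. A grid point makes the same selection from $X\cup\{p\}$ as from $X^R\cup\{p\}$, so
$$(X^R\cup\{p\})^R=(X\cup\{p\})^R. \tag{3}$$

The algorithm starts with $R=1/n$ and $Q=\emptyset$. When $p$ arrives, it replaces $Q$ by $(Q\cup\{p\})^R$. Then, as long as $|Q|>900S$, it doubles $R$ and replaces $Q$ by $Q^R$. Grid points are enumerated when needed and are never stored.

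### 3.2 Proof of Correctness

**Lemma 3.1.** *If $nR^z\ge\mathrm{opt}^D$, then $|X^R|\le900S$ for every $X\subseteq P$.*

*Proof.* Define $t>0$ by $n/t^z=k(21t/\varepsilon^{1/z})^d$. The common value is $M=k(21^zn/\varepsilon k)^{d/(d+z)}$. If $t<1$, then $|X|\le n<M$.

Suppose that $t\ge1$. At most $n/t^z=M$ points of $P$ are farther than $tR$ from all the optimal centers. Every other point of $X^R$ is selected by a grid point within $(t+2)R\le3tR$ of a center, and there are at most $M$ such grid points. In both cases $|X^R|\le\min\{n,2M\}\le882S$. ∎

**Lemma 3.2.** *Let $a\in\mathbb R^d$ and $\delta=\mathbf d(a,X)$. If $z=1$, then $\mathbf d(a,X^R)\le\delta+\varepsilon R$. If $z=2$, then $\mathbf d(a,X^R)^2\le\delta^2+\varepsilon R(R+\delta)$.*

*Proof.* Let $p\in X$ be nearest to $a$. The grid point closest to $p$ selects a point within $h$ of $p$. This proves the claim if $z=1$ or $\delta=0$.

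Otherwise, let $s=\min\{\delta/2,R\}$, and let $e$ be the unit vector from $p$ towards $a$. Choose a grid point $b=p+se+v$ with $\|v\|\le h/2$. Since $\|b-p\|\le2R$, it selects some $q$ with $\|b-q\|\le\|b-p\|$. By Cauchy–Schwarz,
$$\|a-q\|^2\le(\|a-b\|+\|b-p\|)^2\le\delta\left(\frac{\|(\delta-s)e-v\|^2}{\delta-s}+\frac{\|se+v\|^2}{s}\right).$$
The terms linear in $v$ cancel, so the right side equals
$$\delta^2+\delta\|v\|^2\Big(\frac1{\delta-s}+\frac1s\Big)\le\delta^2+\frac{h^2\delta}{2s}\le\delta^2+\varepsilon R(R+\delta).\qquad∎$$

**Lemma 3.3.** *The final set $Q$ is a $(1+40\varepsilon)$-candidate set.*

*Proof.* Let $R_*$ be the final radius. By Lemma 3.1, $nR_*^z\le4\,\mathrm{opt}^D$. A *phase* is a period during which $R$ does not change. By (3), a phase amounts to one application of $X\mapsto X^R$, where $X$ consists of the set inherited from the previous phase and the points that arrive during this one. The radii of the phases sum to at most $2R_*$.

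Fix $a\in\mathbb R^d$. We follow its distance $\delta$ to the union of $Q$ and the points yet to arrive. Initially $\delta=\mathbf d(a,P)$, and at the end $\delta=\mathbf d(a,Q)$.

For $z=1$, Lemma 3.2 bounds the total increase by $2\varepsilon R_*$. For $z=2$, put $w=\sqrt{\delta^2+R_*^2}$. A phase raises $w^2$ by at most $2\varepsilon Rw$, and so raises $w$ by at most $\varepsilon R$. Altogether $w$ grows by a factor of at most $1+2\varepsilon$.

In both cases $\mathbf d(a,Q)^z\le(1+8\varepsilon)\mathbf d(a,P)^z+8\varepsilon R_*^z$, and Lemma 2.5 applies. ∎

Above the threshold, a coreset contained in $P$ is itself a candidate set. Partition it according to an optimal continuous solution for $P$, and choose the best member of each part as its center. These centers cost at most $\rho(1+\varepsilon)\mathrm{opt}(P,k)$ on the coreset, and hence at most $(\rho+O(\varepsilon))\mathrm{opt}^D$ on $P$. We have proved the following.

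**Theorem 3.4 (Insertions).** *For an insertion-only stream in any dimension, a $(1+\varepsilon)$-approximate discrete $k$-median or $k$-means clustering can be computed in $O(Sd\log n)+T$ bits, with an absolute constant. A $(\rho+\varepsilon)$-approximation can be computed in $T$ bits.*

## 4 Lower Bounds

We reduce from augmented indexing [MNSW98]. Alice produces the first part of the stream and sends the memory contents to Bob, who produces the rest. In this section $n$ is sufficiently large.

### 4.1 The reduction

The players agree on a length $\ell$ and on $m=kb$ *sites*, arranged in $k$ *blocks* of $b$ sites each. All points of block $j$, including Bob's, will lie within distance $n$ of $jn^4e_1$. For now, points may coincide and have real coordinates.

Alice inserts two points for each site $y$. Either both are at $y$, and the site is *closed*, or they are at $y\pm\ell e_1$, and it is *open*. For any single center, opening a site raises the cost by an amount in $[0,2\ell^z]$.

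Bob receives a site $x$. In each block not containing $x$ he picks a site $x_j$ and inserts a point there. He also inserts two copies of $2x_j-y$ for every other site $y$ of that block. If all sites are closed, the block is now symmetric about $x_j$, so by convexity $x_j$ is a best center for it. His treatment of the block of $x$ is specified later. No points other than the two of a closed site $x$ will be located at $x$.

Let $V$ be the cost of the centers $x$ and $x_j$ when all sites are closed. Bob knows $V$. Consider all the locations $q\ne x$ that hold a final point of the block of $x$ for some input of Alice. The construction has *gap* $g$ if, with all sites closed, serving this block from any such $q$ costs at least $g$ more than serving it from $x$.

**Lemma 4.1.** *Suppose that for every $x$ we have $V\le n^3$ and a gap $g$ with*
$$\varepsilon V+4\ell^zm+1\le g\le n.$$
*Suppose also that the sites can be ordered so that Bob deletes only points of sites after $x$. Then a $(1+\varepsilon)$-estimation needs $\Omega(m)$ bits, and a $(1+\varepsilon)$-approximation needs $\Omega(md\log n)$ bits.*

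*Proof.* If $x$ is closed, then $\mathrm{opt}^D\le V+2\ell^zm$, and so $(1+\varepsilon)\mathrm{opt}^D\le V+g-1$.

On the other hand, every discrete solution with no center at $x$ costs at least $V+g$. If it misses a block, it costs at least $n^4-2n$. Otherwise it has one center in each block, and that center serves the block. The claim then follows from the definition of the gap, since opening sites does not lower the cost.

We next move to the integer grid. Round each point to $n^{-9}\mathbb Z^d$, and add $in^{-10}e_1$, where $i\in\{0,\dots,n-1\}$ is its position in the stream. Alice inserts the sites in an agreed order. She also adds $n^{-11}v_y$ to both points of site $y$, for a *label* $v_y\in\{0,\dots,n-1\}^d$ of her choice.

The points are now distinct, and each has moved by at most $n^{-7}$. All distances are $O(n^5)$, so the cost of every solution changes by $O(1/n)$. This does not affect the separation above. After scaling by $n^{11}$ and translating, the points lie in $\{1,\dots,\Delta\}^d$.

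For estimation, Alice uses zero labels and opens each site independently with probability $1/2$. The estimate tells Bob whether $x$ is open. For approximation, she closes all sites and uses independent uniform labels. The output must contain a point of the site $x$, from which Bob reads $v_x$.

In both cases Bob recovers the symbol of $x$ with probability $2/3$, given the message and the symbols of the later sites. By the chain rule and Fano's inequality, the message has at least $m(1-H(1/3))$ bits in the first case, where $H$ is the binary entropy. In the second case it has at least $m(\frac23d\log_2n-1)$ bits. ∎

### 4.2 Insertions

Fix $\gamma>0$ and assume that $1+\varepsilon\le\rho-\gamma$. Choose a multiset $G$ of $N$ points with
$$\mathrm{cost}(G,0)=N,\qquad\mathrm{cost}(G,q)\ge(\rho-\gamma/4)N\quad\text{for all }q\in G.$$
In particular, $0\notin G$.

We can bound $N$ in terms of $\gamma$ alone. For $z=2$, take $G=\{\pm e_1\}$. For $z=1$, the regular simplex with $N=\lceil6/\gamma\rceil$ vertices has ratio $\sqrt{2(1-1/N)}\ge\sqrt2-\gamma/4$. It serves for all $d\ge N-1$, since $\rho_d\le\sqrt2$. For each of the finitely many smaller $d$, use Definition 2.3.

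Put $\ell=N+2$. All points of $G$ have norm at most $N$, so $\mathrm{cost}(G,q)\ge2N\ge\rho N$ whenever $\|q\|\ge\ell$.

Let $c=\gamma/(600\ell^2)$, assume that $k\le cn$, and set $b=\max\{1,\lfloor cS/k\rfloor\}$. Then $cS/2\le m\le cn$. A block consists of $b$ sites at mutual distances at least $2\ell$ in a ball of radius $2\ell b^{1/d}$. Such sites exist, by comparing volumes for a maximal separated set.

In the block of $x$, Bob inserts two copies of $2x-y$ for every site $y\ne x$. He then inserts $\lfloor n/2N\rfloor$ copies of $x+G$, which together contain $W\in[n/4,n/2]$ points. The stream has at most $4m+k+W\le n$ points.

With all sites closed, the sites of this block and their reflections are served best from $x$. Every other available location either lies in $x+G$ or is at distance at least $\ell$ from $x$. So the construction has gap
$$g=(\rho-1-\gamma/4)W\ge(\varepsilon+3\gamma/4)W.$$

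Two sites of a block are at distance at most $4\ell b^{1/d}$. Therefore
$$V\le W+64\ell^2k(b-1)b^{z/d}\le W+64\ell^2cn/\varepsilon\le n^3.$$
The middle inequality is trivial for $b=1$, and otherwise follows from $b\le c(n/\varepsilon k)^{d/(d+z)}$. Hence
$$\varepsilon V+4\ell^zm+1\le\varepsilon W+68\ell^2cn+1\le\varepsilon W+\gamma W/2+1\le g,$$
and Lemma 4.1 gives the following.

**Theorem 4.2 (Lower bound).** *For every $\gamma>0$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$, $k\le cn$ and $1+\varepsilon\le\rho-\gamma$. On insertion-only streams, a $(1+\varepsilon)$-approximation for discrete $k$-median or $k$-means needs $\Omega(Sd\log n)$ bits, and a $(1+\varepsilon)$-estimation needs $\Omega(S)$ bits. The constants depend only on $\gamma$.*

### 4.3 $k$-Means with Deletions

Let $d$ be fixed and $z=2$. Alice can now pack her sites in thin layers, because Bob can remove the layers above the one he wants to examine.

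Put $\ell=\sqrt{640d\varepsilon}$. If $\ell>1$, then $S'=O(S)$ and Theorem 4.2 suffices. So assume that $\ell\le1$. Let
$$t=\max\big\{1,\ (n\varepsilon^{(d+1)/2}/k)^{1/(d+2)}\big\},\qquad\text{so that}\qquad S'=n/t^2\le kt^d\varepsilon^{-(d+1)/2}.$$

The lattice $(2\ell\mathbb Z)^{d-1}\times\ell^2\mathbb Z$ has $\Omega(t^d\varepsilon^{-(d+1)/2})$ points in $[0,t]^d$. For a small constant $c\le1/64$, we can therefore take $b=\max\{1,\lfloor cS'/k\rfloor\}$ of them as a block. Assume that $k\le cn$, so that $m\le n/64$. Order the sites by their last coordinate.

In the block of $x$, Bob deletes the points of all sites strictly higher than $x$. He sets $o=x+e_d$ and inserts:

- two copies of $2o-y$ for each remaining site $y\ne x$;
- the two points $o+e_d\pm2e_1$;
- $\lfloor n/4\rfloor$ copies of each of $o\pm2e_1$.

There are at most $n$ updates in total. The block now has at least $n/4$ points, and its centroid is $o$.

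We have $\|x-o\|=1$, while every other available location $q$ satisfies $\|q-o\|^2\ge1+\ell^2$. Indeed, the other locations in the layer of $x$ are displaced horizontally by at least $\ell$. Lower layers are at vertical distance at least $1+\ell^2$ from $o$. Reflection preserves the distance to $o$, and Bob's remaining points are at distance at least $2$ from it. By (1), the construction has gap $g=\ell^2n/4$.

Every site and every reflected site is within $3\sqrt d\,t$ of its center, $x$ or $x_j$. So $V\le36dt^2k(b-1)+8n\le40dn$. It follows that $\varepsilon V$ and $4\ell^2m$ are each at most $\ell^2n/16$. Since $\ell^2n\ge640$, Lemma 4.1 applies.

**Theorem 4.3.** *Fix $d$ and $\gamma>0$. Let $\varepsilon\le1-\gamma$, and let $k\le cn$ for a sufficiently small constant $c$. On streams with deletions, a $(1+\varepsilon)$-approximation for discrete $k$-means needs $\Omega(S'\log n)$ bits, and a $(1+\varepsilon)$-estimation needs $\Omega(S')$ bits.*

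## 5 Candidate Sets under Deletions

In this section $d$ is fixed.

### 5.1 Recovering Points from Cells

We use two standard tools; see, for example, [FIS05] for the second.

The first is *sparse recovery*. A vector of $n^{O(1)}$ integers of $\beta$ bits each has a linear sketch of $O(M(\beta+\log n))$ bits. The sketch returns the vector if at most $M$ entries are nonzero, and otherwise reports failure with high probability. It consists of $2M$ Reed–Solomon syndromes and a random fingerprint, modulo a prime of $O(\beta+\log n)$ bits.

The second is a *sample family*. For each rate $2^{-j}\ge1/(4n)$, it has $O(\log n)$ independent samples of $\{1,\dots,\Delta\}^d$, each defined by a pairwise independent hash function.

**Observation 5.1.** *Let $\emptyset\ne A\subseteq A'\subseteq P$ with $|A'|\le2|A|$. With high probability, some sample of the family meets $A'$ in exactly one point, and that point is in $A$.*

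Indeed, a sample of rate $\pi\in[1/(4|A'|),1/(2|A'|)]$ does so with probability at least $|A|\pi(1-|A'|\pi)\ge1/16$.

**Lemma 5.2.** *Given a grid and a number $M$, a sketch of $\widetilde O(M)$ bits returns, with high probability, a subset of $P$. If $P$ meets at most $M$ cells, the subset contains a point from each of them.*

*Proof.* For each sample, apply sparse recovery to the vector that lists, for every cell, the number of sampled points of $P$ in it and the sum of these points. A count of one reveals a point. Apply Observation 5.1 with $A=A'$ equal to the contents of a cell. ∎

The algorithms of Sections 5.2 and 5.3 are run for $O(\log n)$ powers of two $R$, one of which satisfies $\mathrm{opt}^D\le nR^z\le4\,\mathrm{opt}^D$. We analyze that value. With high probability the other values also return only points of $P$, so we may take the union of all outputs. If $S=n$, or $S'=n$ for $k$-means, we simply recover all of $P$.

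### 5.2 $k$-Median

Let $t=(n\varepsilon^d/k)^{1/(d+1)}$, which exceeds $1$ when $S<n$. Use cells of diameter $\varepsilon R$. The points within $tR$ of the optimal centers meet $O(k(t/\varepsilon)^d)=O(S)$ cells, and there are at most $n/t=S$ other points. So Lemma 5.2 yields a point within $\varepsilon R$ of each anchor, in $\widetilde O(S)$ bits. By Lemma 2.5 we obtain a $(1+5\varepsilon)$-candidate set.

### 5.3 $k$-Means

Let $B=\varepsilon^{-(d+1)/2}$ and $t=(n/kB)^{1/(d+2)}>1$, so that $S'=n/t^2=kt^dB$. Use cells of diameter $R$. The points within $tR$ of the optimal centers meet $O(S'/B)$ cells, and there are at most $S'$ other points. Call a cell *heavy* if it contains more than $B$ points of $P$, and *light* otherwise. There are $O(S'/B)$ heavy cells.

**Light cells.** Split every cell into between $2B$ and $4B$ buckets, using a pairwise independent hash function. Only $O(S')$ buckets are nonempty, so we can recover the number and the sum of the points in each. A point of a light cell is alone in its bucket with probability at least $1/2$. With high probability, $O(\log n)$ repetitions recover a set $Q_0\subseteq P$ that contains all points of the light cells. This takes $\widetilde O(S')$ bits.

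**Heavy cells.** Let $L=\lceil\log_2n\rceil+1$ and $\eta=\varepsilon/(2L)$. The Chebyshev polynomial $\mathsf T_r$ is at most $1$ in absolute value on $[-1,1]$, and is at least $\frac12(1+2\sqrt\eta)^r$ on $[1+2\eta,\infty)$. Choose $r=\widetilde O(\varepsilon^{-1/2})$ so that the square of the latter quantity exceeds $nd\Delta^2$.

Take a fresh sample family. For a sample and a cell, consider the moments $\sum_yy^\alpha$ of degree $|\alpha|\le4r+2$, where $y$ ranges over the sampled points of $P$ in the cell. There are $O(r^d)$ moments of $O(r\log n)$ bits each, which is $\widetilde O(B)$ bits per cell. For each sample and each $\alpha$, we sketch the vector of moments, indexed by cells, with sparsity $O(S'/B)$. The total space is $\widetilde O(S')$.

At the end of the stream we subtract the points of $Q_0$ from these sketches. Only heavy cells remain, so the recovery succeeds. We then know the moments of every set $Y$ obtained by intersecting $P\setminus Q_0$ with a cell and a sample.

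Call an integer point $q$ *certified* if, for some such $Y$ and some polynomial $f$ of degree at most $2r$,
$$\sum_{y\in Y}f(y)^2\big(\|y-q\|^2-1\big)<0. \tag{4}$$
The left side is a quadratic form in the coefficients of $f$, and its matrix is determined by $q$ and the moments. So certification amounts to a test of positive semidefiniteness, which takes $(\varepsilon^{-1}\log n)^{O(1)}$ space. Let $Q$ consist of $Q_0$ and the certified points.

**Lemma 5.3.** *With high probability, $Q$ is a $(1+5\varepsilon)$-candidate set.*

*Proof.* If (4) holds, then $\|y-q\|<1$ for some $y\in Y$. Both points are integral, so $q=y$. Hence $Q\subseteq P$.

Fix an anchor $a$, and let $p\in P$ be nearest to it, at distance $\delta$. If $p\in Q_0$, the condition of Lemma 2.5 holds for $a$. Otherwise, let $X$ be the set of points of $P\setminus Q_0$ in the cell of $p$. This set is independent of the fresh samples. The quadratic polynomial
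$$u(y)=\frac{\|a-y\|^2-\delta^2}{\delta^2+2R^2}$$
maps $X$ into $[0,1]$, because $\delta\le\|a-y\|\le\delta+R$ on $X$.

Let $X_j=\{y\in X:u(y)\le j\eta\}$. Since $p\in X_0$ and $|X_L|<2^L$, there is a $j<L$ with $|X_{j+1}|\le2|X_j|$. By Observation 5.1, with high probability some $Y\subseteq X$ meets $X_{j+1}$ in a single point $q$, and $q\in X_j$. Take
$$f(y)=\mathsf T_r\big(1+2((j+1)\eta-u(y))\big).$$
Then $|f|\le1$ on $Y\setminus\{q\}$, while $f(q)^2>nd\Delta^2$. So (4) holds, and $q\in Q$.

Finally, $u(q)\le\varepsilon/2$ gives $\|a-q\|^2\le(1+\varepsilon)\delta^2+\varepsilon R^2$. Take a union bound over the $k$ anchors and apply Lemma 2.5. ∎

### 5.4 Above the Threshold

Below the threshold, a single point may be indispensable. Above it, many points are good enough.

**Lemma 5.4.** *Let $\varepsilon\le1/8$. In any finite set $G$, at least $\varepsilon|G|$ points $g$ satisfy $\mathrm{cost}(G,g)\le\rho\,\mathrm{opt}(G,1)/(1-4\varepsilon)$.*

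*Proof.* Let $F$ consist of the $\lfloor\varepsilon|G|\rfloor$ points $y\in G$ with the least values of $\mathrm{cost}(G,y)$. Some $g\in G\setminus F$ has $\mathrm{cost}(G\setminus F,g)\le\rho\,\mathrm{opt}(G,1)$. For $y\in F$,
$$|G|\,\|y-g\|^z\le2\big(\mathrm{cost}(G,y)+\mathrm{cost}(G,g)\big)\le4\,\mathrm{cost}(G,g).$$
So $\mathrm{cost}(G,g)\le\rho\,\mathrm{opt}(G,1)+4\varepsilon\,\mathrm{cost}(G,g)$. Every point of $F\cup\{g\}$ therefore qualifies. ∎

The algorithm takes a sample family and applies Lemma 5.2, with fresh randomness and $M=O(k\varepsilon^{-d})$, to the part of $P$ in each sample. It does so for each of the $O(\log n)$ relevant cell diameters $2^j$.

Consider a cluster of an optimal *continuous* solution, with $n_i$ points, and define $s_i$ by $s_i^z=\mathrm{opt}(P,k)/(kn_i)$. At most $kn_i$ points of $P$ are farther than $s_i$ from all centers of this solution.

Take the least sampling rate that is at least $\min\{1,4/(\varepsilon n_i)\}$. By Chebyshev's inequality, with probability at least $3/4$ a sample contains one of the points $g_i$ given by Lemma 5.4 for this cluster. By Markov's inequality, with probability at least $3/4$ it contains at most $32k/\varepsilon$ of the far points. So with high probability some sample has both properties.

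That sample meets $O(k\varepsilon^{-d})$ cells of the grid whose cell diameter lies in $(\varepsilon s_i/2,\varepsilon s_i]$. We therefore recover a point within $\varepsilon s_i$ of $g_i$. Since $\sum_in_is_i^z\le\mathrm{opt}(P,k)$, inequality (2) shows that the recovered points form a $(\rho+O(\varepsilon))$-candidate set.

**Theorem 5.5 (Deletions).** *Let $d$ be fixed. On streams with deletions, a $(1+\varepsilon)$-approximation can be computed in $\widetilde O(S)+T$ bits for discrete $k$-median, and in $\widetilde O(S')+T$ bits for discrete $k$-means. For both problems, a $(\rho+\varepsilon)$-approximation can be computed in $T$ bits.*

## 6 Random Order

The lower bounds rely on the best center arriving before the points that it serves. Suppose now that $d$ is fixed, and that an arbitrary set $P$ is inserted in uniformly random order.

Let $J=\lceil3(k+1)\ln n\rceil$ and $K=3^dk+J$. For each power of two $s$ between $n^{-2}$ and $8nd\Delta$, consider the grid of cubes of side $s$. Divide each cube into $O(\varepsilon^{-d})$ subcells of diameter at most $\varepsilon s$.

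At each scale, *register* the first $K$ cubes that receive a point. Store an arriving point if its cube is registered or touches a registered cube, and its subcell has no stored point yet. The resulting set $Q$ has $O(k\varepsilon^{-d}\log^2n)$ points.

**Lemma 6.1.** *With probability at least $1-n^{-2}$, the set $Q$ is a $(1+O(\varepsilon))$-candidate set.*

*Proof.* For the optimal cluster $P_i$, let $n_i=|P_i|$. Let $s_i$ be the least power of two with
$$n_is_i^z\ge2\big(\mathrm{cost}(P_i,c_i)+\mathrm{opt}^D/k\big).$$
Call a point *close* if it is within $s_i$ of $c_i$, and *far* if it is farther than $s_i$ from all the optimal centers. There are at least $n_i/2$ close points and at most $kn_i/2$ far points. So the probability that $J$ far points precede all the close points is at most $(k/(k+1))^J\le n^{-3}$.

Suppose that this does not happen. The points that are not far meet at most $3^dk$ cubes of side $s_i$. Hence the cube of the first close point is registered. The center $c_i$ is itself close, so it arrives no earlier than that point, and its cube equals or touches the registered one. Therefore $Q$ contains a point within $\varepsilon s_i$ of $c_i$.

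Take a union bound over $i$. Since $\sum_in_is_i^z\le16\,\mathrm{opt}^D$, inequality (2) completes the proof. ∎

**Theorem 6.2 (Random order).** *Let $d$ be fixed. For a stream in uniformly random order, a $(1+\varepsilon)$-approximate discrete $k$-median or $k$-means clustering can be computed by storing $O(k\varepsilon^{-d}\log^2n)$ points and one coreset.*

## 7 Conclusions

The fourth question of [HM04] has a negative answer for arbitrary order, and a positive one for random order in fixed dimension. For arbitrary order we located the ratio at which the problem becomes hard, and determined the space needed below it. Some questions remain.

1. How does the threshold fall if the algorithm may output $\beta k$ stream points, for $\beta>1$?
2. Can the optimal cost be estimated in $O(S)+T$ bits? Our bounds for estimation differ by a factor of $d\log n$.
3. What is the optimal dependence on $\varepsilon$ and $d$ in random order, or with two passes?
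4. How much space is needed when the ratio is $\rho-o(1)$?

## References

[AN12] A. Andoni and H. L. Nguyen. Width of points in the streaming model. *SODA*, 2012.

[BFL16] V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.

[BFL+17] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang. Clustering high dimensional dynamic data streams. *ICML*, 2017.

[BLLR21] V. Braverman, H. Lang, K. Levin, and Y. Rudoy. Metric $k$-median clustering in insertion-only streams. *Discrete Appl. Math.*, 2021.

[CCFM04] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 2004.

[Cha06] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom.*, 2006.

[Cha16] T. M. Chan. Dynamic streaming algorithms for $\varepsilon$-kernels. *SoCG*, 2016.

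[Cha18] T. M. Chan. Applications of Chebyshev polynomials to low-dimensional computational geometry. *J. Comput. Geom.*, 2018.

[CWZ23] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. *FOCS*, 2023.

[DTX08] A. Dumitrescu, C. D. Tóth, and G. Xu. On stars and Steiner stars. II. arXiv:0806.4858.

[FIS05] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. *SoCG*, 2005.

[FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[FM00] S. Fekete and H. Meijer. On minimum stars and maximum matchings. *Discrete Comput. Geom.* 23:389–407, 2000.

[FS05] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. *STOC*, 2005.

[HM04] S. Har-Peled and S. Mazumdar. Coresets for $k$-means and $k$-median clustering and their applications. *STOC*, 2004. arXiv:1810.12826.

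[HSYZ18] W. Hu, Z. Song, L. F. Yang, and P. Zhong. Nearly optimal dynamic $k$-means clustering for high-dimensional data. arXiv:1802.00459.

[MNSW98] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

[MPP19] A. Mazzetto, A. Pietracaprina, and G. Pucci. Accurate MapReduce algorithms for $k$-median and $k$-means in general metric spaces. arXiv:1904.12728.

[WWXZ26] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.

[YAPV08] H. Yu, P. K. Agarwal, R. Poreddy, and K. R. Varadarajan. Practical methods for shape fitting and kinetic data structures using coresets. *Algorithmica*, 2008.
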